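# Identification of Grammars and of Their Rules in the Limit: the Exact Frontier for Determinate General Combinatory Grammars of Given Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learnability results for General Combinatory Grammars assume that the learner knows the rules. We suppose that it knows only their *shapes*, which say how variables may be shared and copied. Rules have at least two premises, and grammars are *determinate*, as they are whenever no conclusion introduces a new variable. For every finite set of shapes we prove a dichotomy. Either the k-valued determinate grammars with at most m rules have finite elasticity and are learnable from strings, for every vocabulary and all k and m, or the rigid ones already have a limit point, for some vocabulary and some m. The first case holds exactly when the nesting of pattern matching is bounded, and this is decidable. Every multiple context-free language without the empty word has a grammar on the learnable side. We also extend Kanazawa's theorem on AB grammars to a bounded number of unknown rules that consume arguments without skipping any, when the head position of each operator is known.

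**Keywords** Gold's Model, Finite Elasticity, General Combinatory Grammars, Unknown Rules, Word Equations

## 1.1 Introduction

A learner of a natural language hears sentences, and is shown neither the categories of the words nor the rules that combine them. Work on categorial grammars in the model of Gold (1967) has dealt with the first unknown. Kanazawa (1998) proved that k-valued AB grammars are learnable from strings, by showing that they have finite elasticity. He also introduced General Combinatory Grammars (GCG), where any finite set of universal rules may replace the two AB rules.

Costa Florêncio (2003) and Moreau (2005, 2007) asked which sets of rules keep finite elasticity, and proposed sufficient conditions. Moreau (2007) observed that his condition covers few formalisms of linguistic interest, and that a slight relaxation of it fails. His discussion leaves three questions. Where does the frontier lie? Does a failure of finite elasticity really prevent learning? Is there another method, which reaches richer grammars?

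We answer these questions for a harder learning task, in which the rules must be found together with the lexicon. The learner is given a *scheme*: a finite set of rules whose terms have been blanked out, leaving only the occurrences of variables. The target grammar fills the blanks with terms of any size, possibly omitting variables. We consider rules with at least two premises, and *determinate* grammars, where the values that matter in a parse tree can be computed from its leaves and its root. This covers application, composition and the rules studied by Moreau with two or more premises.

Computing those values requires building terms and taking them apart. The *depth* of a value is the least number of nested steps of the second kind that it needs. Our main result (Theorem 1) is that three properties of a scheme are equivalent:

- depth is bounded;
- all its classes of k-valued determinate grammars with at most m rules have finite elasticity;
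- all these classes are learnable from strings.

These properties are moreover decidable. Depth zero already suffices for all multiple context-free languages without the empty word (Proposition 4).

The theorem concerns all the ways of filling a scheme, so a particular set of rules may be learnable although its scheme is not. This happens for AB grammars. Theorem 2 identifies knowledge that suffices in their case: the head position of each operator, and the fact that no argument is skipped.

The closest earlier result with unknown rules is that of Shinohara (1994), on length-bounded elementary formal systems with boundedly many clauses. It rests on the fact that a finite sample admits only finitely many reduced grammars, up to equivalence. This fails here, because short sentences may use arbitrarily large hidden terms. We rely instead on Ehrenfeucht's compactness theorem for word equations, which we extend to boundedly nested pattern matching (Proposition 1). The general connection between Noetherian properties and learning is known (Stephan and Ventsov (2001), de Brecht and Yamamoto (2010)). So is the use of ultrapowers to study such properties (Daniyarova et al. (2010)). Limit points were built for particular categorial formalisms by Foret and Le Nir (2002) and Béchet et al. (2004). Our construction works for every scheme of unbounded depth.

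## 1.2 Learning Grammars in Gold's Model

### 1.2.1 Finite Elasticity and Limit Points

A class of languages is *learnable* if some algorithm, reading any enumeration of any language L of the class, eventually settles on a grammar for L.

A class has *infinite elasticity* if there are objects w₀, w₁, … and languages L₁, L₂, … in the class such that wᵢ ∈ Lₙ for i < n and wₙ ∉ Lₙ. Otherwise it has *finite elasticity*. An indexed family of recursive languages with finite elasticity is learnable (Wright (1989), Motoki et al. (1991)).

A class has a *limit point* if it contains an infinite strictly increasing chain of languages and the union of this chain. Such a class is not learnable, even by a non-computable learner (see Kanazawa (1998)).

### 1.2.2 General Combinatory Grammars

We fix a countable set of operators, with infinitely many of each arity. Primitive types are treated as constants. A *universal rule* is an expression A₁ … Aᵣ → A₀, where the Aᵢ are terms with variables. It stands for all its ground instances.

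A grammar consists of a finite set of such rules, a finite lexicon assigning ground types to the words of a finite vocabulary Σ, and a ground type s. Its language L(G) is the set of yields of the parse trees with root s. It is *k-valued* if no word has more than k types, and *rigid* if k = 1.

### 1.2.3 Results on Words and Trees

We use five known results.

**(E)** Every system of equations over a finite or countably generated free monoid, in finitely many unknowns and without constants, has the same solutions as some finite subsystem (Albert and Lawrence (1985), Guba (1986)).

**(D)** Every infinite sequence in ℕʲ has an infinite subsequence which is non-decreasing in every component. Hence every subset of ℕʲ has finitely many minimal elements (Dickson's lemma).

**(FW)** A word with periods p and q and length at least p + q has period gcd(p, q) (Fine and Wilf (1965)).

**(M)** A set of finite ranked trees definable in monadic second-order logic (MSO) is effectively recognized by a finite tree automaton (Thatcher and Wright (1968)).

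**(C)** Let φ be an MSO sentence which may also use predicates |Z| ≤ N positively, for a single number variable N. Assign to each finite ranked tree the least N that makes φ true, or ∞ if there is none. It is decidable whether this function is bounded (Colcombet and Löding (2010)).

## 1.3 The Frontier of Learnability with Unknown Rules

### 1.3.1 Definitions

A *sort* has a fixed number of *slots* and its own infinite supply of *labels*. A *type* of this sort is an expression q(t₁, …, tⱼ), with q a label and one ground term for each slot.

**Definition 1 (Scheme)** A *shape* is an expression

σ₁(X̄₁) … σᵣ(X̄ᵣ) → σ₀(X̄₀), with r ≥ 2,

together with a finite list of *links* X ≐ □(Y₁, …, Yⱼ), where j ≥ 0. Each σᵢ is a sort, and X̄ᵢ gives a variable for each of its slots. Variables may be repeated anywhere. The Yᵢ are the *entries* of the link.

A *scheme* consists of finitely many sorts and shapes, a set of *lexical* sorts and a *start* sort.

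A *reduct* of a shape is obtained by deleting any number of entries from its links. A *context* with j holes is a term made of operators and of the holes □₁, …, □ⱼ, each occurring exactly once. A single hole is a context, and so is a ground term.

**Definition 2 (Grammar of a scheme)** A *rule* of a scheme is obtained from a reduct by replacing each occurrence of a sort by one of its labels, and each link X ≐ □(Y₁, …, Yⱼ) by an equation X = C[Y₁, …, Yⱼ], where C is a context. Its ground instances are given by the solutions of its equations.

A *grammar* of the scheme has finitely many such rules, a finite lexicon of types of lexical sorts, and a type s of the start sort.

By unification, a rule whose equations are solvable amounts to one universal rule. Grammars of schemes are therefore GCG.

Conversely, every GCG whose rules have at least two premises is a grammar of a scheme with one sort and one slot. Replace each non-variable term Aᵢ of a rule by a new variable Zᵢ, and add a link from Zᵢ to the occurrences of variables in Aᵢ. For instance, A/B B → A has the shape σ(Z) σ(B) → σ(A), with Z ≐ □(A, B).

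**Definition 3 (Skeleton, structure)** A *skeleton* is a finite ordered tree with reducts at its internal nodes and lexical sorts at its leaves. Each daughter has the sort of the corresponding premise, and the root has the start sort.

Its variables and links are obtained as follows. Take a separate copy of the reduct at each internal node. For each slot of each leaf, and for each slot of the root, add a new variable X with a nullary link X ≐ □(). Then identify the variables that occupy the same slot of the same node.

A *structure* of a grammar is a tree with rules at its internal nodes and lexical entries at its leaves, where labels match and the root has the label of s. It has a skeleton, and it turns each link of this skeleton into an equation. The added nullary links receive the terms of the lexical types and of s. The structure is *solvable* if these equations have a ground solution.

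Thus L(G) is the set of yields of the solvable structures. Each string is the yield of finitely many structures, so membership is decidable.

**Definition 4 (Depth)** For a given skeleton, let V₀ ⊆ V₁ ⊆ … be the least sets of variables such that, for every link X ≐ □(Y₁, …, Yⱼ):

- (*building*) if all the Yᵢ are in V_d, then X ∈ V_d;
- (*extraction*) if X ∈ V_d, then all the Yᵢ are in V_{d+1}.

The *depth* d(X) is the least d with X ∈ V_d. A variable is *active* if it occurs in a link. The skeleton is *determinate* if all its active variables have finite depth. Its depth is then the largest of these depths, or 0 if there is none.

A grammar is *determinate* if all its structures have determinate skeletons. A scheme is *bounded* if the depths of its determinate skeletons are bounded.

Suppose that in each rule of G all variables can be reached from those of the premises by building and extraction. Then G is determinate, by induction from the leaves. In particular, this holds for the translation above of a GCG in which every variable of a conclusion occurs in a premise.

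Before identification, a variable of a skeleton is a pair made of a node and one of finitely many names. Identification is the equivalence generated by a relation between neighbouring nodes. Hence identification, paths along links and determinacy are expressible in MSO. By (M), it is decidable whether a grammar is determinate.

We write 𝓛(𝒮, Σ, k, m) for the class of languages of the determinate k-valued grammars of the scheme 𝒮, over Σ, with at most m rules. By the preceding remarks it is an indexed family of recursive languages.

**Example 1** Let *up* and *down* have one slot and *arg* none. Take the following shapes, in both orders of the premises:

- up(X) arg → up(Z), with Z ≐ □(X);
- up(X) arg → down(X);
- down(Z) arg → down(X), with Z ≐ □(X).

The lexical sorts are *up* and *arg*, and the start sort is *down*. A head first accumulates requirements and then discharges them, as in a verb cluster. Accumulating on the right and discharging on the left gives cross-serial dependencies.

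Every skeleton has depth 0, since *up* slots are built from the leaf and *down* slots from the root. If the two sorts are merged, the scheme becomes unbounded: j discharging steps followed by j accumulating steps have a middle variable of depth j.

**Example 2** The shape σ(Z) σ(Z′) → σ(Z″), with Z ≐ □(X, Y), Z′ ≐ □(X, Y′) and Z″ ≐ □(Z, Z′), tests agreement between unknown positions of the daughters. Its skeletons have depth at most 1.

### 1.3.2 Bounded Depth Gives Finite Elasticity

We first write terms as words. Curry f(t₁, …, tⱼ) into ⟨…⟨⟨f;t₁⟩;t₂⟩…;tⱼ⟩, a binary term whose constants are the operators.

This preserves solvability in both directions. Indeed, each binary term is uniquely of the form ⟨…⟨f;u₁⟩…;uⱼ⟩. Decode it recursively as f(u₁, …, uⱼ) if f has arity j, and as a fixed constant otherwise. Decoding sends solutions of the curried equations to solutions of the original ones.

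In this subsection, terms are therefore binary terms, seen as words over the alphabet Γ of operators, brackets and the separator ";". A context with j holes is a word c₀□c₁…□cⱼ. We call the cᵢ its *pieces*.

The *balance* of a word is its number of opening brackets minus its number of closing brackets. The *level* of a position is the balance of the prefix before it. In a term ⟨u;v⟩, the main separator has level 1 and all other separators have higher levels.

**Lemma 1** *Let C be a context and y₁, …, yⱼ words of balance 0. If C[y₁, …, yⱼ] is a term, then every yᵢ is a term.*

*Proof.* We use induction on C. The cases of a hole and of a constant are immediate. If C = ⟨C₁;C₂⟩, then C₁[ȳ] has balance 0. The displayed separator thus has level 1 and is the main one. So C₁[ȳ] and C₂[ȳ] are terms. ∎

Fix a non-principal ultrafilter on an infinite set I ⊆ ℕ. "For almost all n" means "for all n in some member of the ultrafilter". Let W and ℕ̂ be the ultrapowers of Γ\* and ℕ. Their elements are sequences indexed by I, identified when they agree for almost all n.

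Concatenation, length, prefixes, periods, powers with exponent in ℕ̂ and the property of being a term are defined coordinatewise. The set ℕ̂ is totally ordered. Elementary facts about words, such as (FW), hold in W because they hold in each coordinate.

For F ⊆ W, let F\* be the set of *finite* products of elements of F. A subset of W is *small* if it is contained in F\* for some finite F. A finite union of small sets is small, and so is the monoid generated by a small set.

**Lemma 2** *If Q is small and c ∈ W, then {v | cv ∈ Q} and {v | vc ∈ Q} are small.*

*Proof.* By symmetry we treat the first set, with Q = F\*. Suppose cv ∈ F\*. Either v ∈ F\*, or c ends inside a factor f ∈ F. In the second case c ∈ F\*p for some nonempty prefix p of f, and v ∈ (p⁻¹f)F\*. So fix f, and let P be the set of nonempty prefixes p of f with c ∈ F\*p. It suffices to show that {p⁻¹f | p ∈ P} is small.

For μ ∈ ℕ^F put λ(μ) = ∑_{g∈F} μ_g·|g|, an element of ℕ̂. For each p ∈ P, choose a factorization witnessing c ∈ F\*p, and let ν(p) ∈ ℕ^F count its factors. Then

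|p| = |c| − λ(ν(p)).

By (D), λ(ℕ^F) contains no infinite strictly decreasing sequence. So every nonempty subset of P has a longest element.

*Step 1: P is a finite union of blocks.* Assume P is nonempty. Let p₁ be its longest element, and let pᵢ₊₁ be the longest element with 2|pᵢ₊₁| < |pᵢ|, as long as there is one.

Suppose this sequence is infinite. By (D), pass to a subsequence along which ν is non-decreasing. The differences δᵢ = |pᵢ| − |pᵢ₊₁| along this subsequence lie in λ(ℕ^F). They satisfy δᵢ₊₁ < |pᵢ₊₁| < δᵢ, which is impossible. Hence P is the union of finitely many blocks

Pᵢ = {p ∈ P | |p| ≤ |pᵢ| ≤ 2|p|}.

*Step 2: each block is periodic.* Fix i. Let π be the least period of pᵢ, and z the suffix of pᵢ of length π.

Every p ∈ Pᵢ is a prefix of pᵢ, since both are prefixes of f. It is also a suffix of pᵢ, since both are suffixes of c. If p ≠ pᵢ, then |pᵢ| − |p| is thus a period of pᵢ, at most half its length. By (FW) and the minimality of π, it is a multiple of π. Therefore pᵢ = p·zᵉ for some e ∈ ℕ̂.

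*Step 3: each block gives a small set.* By (D), there is a finite P′ ⊆ Pᵢ such that every p ∈ Pᵢ satisfies ν(p) ≥ ν(p′) for some p′ ∈ P′. Put μ = ν(p) − ν(p′), so that |p′| − |p| = λ(μ). By Step 2, μ belongs to

M = {μ ∈ ℕ^F | π divides λ(μ)},

and cancellation gives p′ = p·z^{λ(μ)/π}. Hence

p⁻¹f = z^{λ(μ)/π} · (p′⁻¹f).

If μ′ ≤ μ both lie in M, then so does μ − μ′. Thus M is generated by its minimal nonzero elements, which are finitely many by (D). So p⁻¹f is a finite product of the words z^{λ(μ′)/π}, for these minimal μ′, and of one of the words p′⁻¹f with p′ ∈ P′. ∎

**Lemma 3** *If Q is small, then so is the set of all terms u and v such that ⟨u;v⟩ ∈ Q.*

*Proof.* Let Q ⊆ F\* with F finite, and factor ⟨u;v⟩ over F. The main separator lies in one and the same factor f for almost all n. Within f, it is the unique separator of least level. It therefore cuts f as f′;f″, where f′ and f″ depend only on f.

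Now ⟨u ∈ F\*f′ and v⟩ ∈ f″F\*. These words form a small set, and Lemma 2 removes the outer brackets. ∎

**Lemma 4** *Let C = (Cₙ) be a sequence of contexts with j holes, and let Q be small. The components of all tuples of terms (t₁, …, tⱼ) with C[t₁, …, tⱼ] ∈ Q form a small set.*

*Proof.* We use induction on j. There is nothing to prove for j = 0. For j = 1, apply Lemma 2 on both sides.

For j ≥ 2, cut at the lowest node above all the holes. This gives C = C′[⟨C″;C‴⟩], where C′ has one hole and both C″ and C‴ contain holes. The distribution of the holes is the same for almost all n. Apply the case j = 1 to C′, then Lemma 3, then the induction hypothesis to C″ and C‴. ∎

The *frame* of a grammar is what remains when each of its contexts is replaced by a distinct name, which records only the left-to-right order of the holes. The terms in the lexicon and in s count as contexts. We identify the structures of grammars that have the same frame.

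**Proposition 1 (Compactness)** *Let (Gₙ), n ∈ I, be grammars with the same frame, and let D ∈ ℕ. Let 𝒯 be a set of structures with determinate skeletons of depth at most D. If each T ∈ 𝒯 is solvable in Gₙ for almost all n, then for almost all n every T ∈ 𝒯 is solvable in Gₙ.*

*Proof.* For each T ∈ 𝒯, choose a solution for almost all n. This gives a term θ_T(X) ∈ W for each active variable X. Let U_d be the set of all the θ_T(X) with d(X) ≤ d, as T ranges over 𝒯. Let B ⊆ W be the finite set of pieces of the contexts named in the frame.

We have U₀ ⊆ B\*. Suppose U_d is small. By Lemma 4, the terms that can be extracted from U_d by one of these finitely many contexts form a small set Q_d. Then U_{d+1} ⊆ (B ∪ U_d ∪ Q_d)\* is small. Hence U_D ⊆ F\* for some finite F.

Let Ξ be a finite set of unknowns, with one for each piece of each name and one for each element of F. Let hₙ : Ξ\* → Γ\* be the morphism that sends the former to the actual pieces in Gₙ, and the latter to the n-th coordinates of fixed representatives. For each T and each active X, choose ξ_{T,X} ∈ Ξ\* such that the sequence hₙ(ξ_{T,X}) represents θ_T(X).

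Each link of each T gives a word equation

ξ_{T,X} = c₀ ξ_{T,Y₁} c₁ … ξ_{T,Yⱼ} cⱼ,

where the entries are listed in the order of the holes and the cᵢ are the unknowns for the pieces. Each of these equations is satisfied by hₙ for almost all n. By (E), finitely many of them imply the others. So for almost all n, hₙ satisfies them all.

Likewise, each hₙ(ξ_{T,X}) has balance 0 for almost all n. These conditions are homogeneous linear equations in the |Ξ| balances of the images of the unknowns. Finitely many imply the others, so for almost all n they all hold.

Take an n with both properties, and any T ∈ 𝒯. The assignment X ↦ hₙ(ξ_{T,X}) satisfies the equations of T in Gₙ, read as equations between words. Its values are terms, by induction along Definition 4: building preserves terms, and so does extraction by Lemma 1. Giving any value to the inactive variables completes a solution. ∎

**Proposition 2** *If 𝒮 is bounded, then 𝓛(𝒮, Σ, k, m) has finite elasticity for all Σ, k and m.*

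*Proof.* Suppose that strings wᵢ and grammars Gₙ witness infinite elasticity. Up to renaming there are finitely many frames, so we may assume that the Gₙ have the same frame for n in an infinite set I. Fix a non-principal ultrafilter on I. Let 𝒯 be the set of structures solvable in Gₙ for almost all n. Their skeletons are determinate and have bounded depth.

Each wᵢ belongs to L(Gₙ) for almost all n, and is the yield of only finitely many structures. So it is the yield of a member of 𝒯. By Proposition 1, some L(Gₙ) contains every wᵢ. This contradicts wₙ ∉ L(Gₙ). ∎

*Remark.* Proposition 2 in turn contains Ehrenfeucht's theorem. Consider a scheme of depth 0 which extends two terms at each word and compares them at the end. Over a fixed alphabet, and with a fixed number of rules, it generates every set {w | g(w) = h(w)} between end markers, for morphisms g and h. Finite elasticity of these sets says that every language has a finite test set, which is the original form of (E).

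### 1.3.3 Where Learning Is Impossible

Call a skeleton *simple* if it is determinate, has at least two leaves, and has at most one entry in each link. Call a variable a *source* if it is the left side of a nullary link.

When all links have at most one entry, a *path* moves along links X ≐ □(Y), either from Y to X (building) or from X to Y (extraction). The depth of a variable is then the least number of extractions on a path that leads to it from a source.

**Lemma 5** *If 𝒮 is unbounded, then its simple skeletons have unbounded depth.*

*Proof.* Take a determinate skeleton and a variable Y* of large positive depth. The skeleton then has at least two leaves. List its active variables by increasing depth, so that each is justified by one link. Either it is built from entries listed earlier, or it is extracted from an earlier variable whose depth is smaller by one.

Walk backwards from Y*. From an extracted variable, go to the left side of its link. From a built variable, go to an entry of maximal depth. The walk ends at a source.

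Each step selects an entry of maximal depth in the link it uses. For an extraction this holds because no entry has depth greater than that of the left side plus one.

No link is used twice. Its left side X is visited only once, so two uses would be consecutive steps, into X and out of X. Some entry would then be listed both before and after X.

Keep only the selected entry in each of these links. In every other link that has entries, keep one of maximal depth. In the new skeleton, Y* is still connected to a source, and the sources are unchanged. The old depth does not increase along a building step, and increases by at most one along an extraction. So the new depth of Y* is finite and at least the old one.

Finally, in each connected component without a source, delete all remaining entries. Its variables become sources or inactive. The component of Y* is unchanged, and the skeleton is now simple. ∎

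Next we make skeletons readable from strings. The coding is a variant of the infix tagging of Kitaev and Klein (2020).

The *symbol* of a node consists of its reduct or lexical sort, and of a bit saying whether it is a first daughter. List the symbols in infix order: the first subtree, then the node, then the other subtrees. Each internal symbol is immediately followed by a leaf symbol, and we glue the two together. This gives a string code(K), with one letter for each leaf of the skeleton K, over a finite vocabulary Σ.

**Lemma 6** *The map K ↦ code(K) is injective.*

*Proof.* Read the symbols from left to right, keeping a stack of unfinished nodes. A leaf is a finished subtree. If the root of a finished subtree is a first daughter, the next symbol is its mother, which is pushed. Otherwise the subtree is the next daughter of the top node, or the whole tree if the stack is empty. A node is finished, and popped, when it has as many daughters as premises. This reconstructs K. ∎

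**Proposition 3** *If 𝒮 is unbounded, then 𝓛(𝒮, Σ, 1, m) has a limit point for some Σ and m.*

*Proof.* A *marking* of a simple skeleton assigns 0 or 1 to each link with one entry. It is *tight* if every active variable can be reached from a source by a path that builds only along links marked 0 and extracts only along links marked 1.

Consider the tightly marked simple skeletons in which each leaf also carries its letter of the code. They form an MSO-definable set of trees, which by (M) is recognized by a finite bottom-up automaton. Allowing nondeterminism, we may assume that the state at a leaf is its letter, that each state determines the sort of its node, and that there is a single final state.

For N ∈ ℕ, define a grammar G_N whose labels are the states. It has one rule for each transition at an internal node. Each letter receives one type, whose label is that letter. The label of s is the final state. With a unary operator *a* and a constant *o*, the blanks are filled as follows:

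- a link marked 0 becomes X = Y;
- a link marked 1 becomes X = a(Y);
- nullary links, lexical slots and the slots of s receive a^N(o).

Define G_∞ in the same way, with every occurrence of *a* removed.

These grammars are rigid and have the same number m of rules. Their structures are the accepting runs of the automaton. So they are determinate and generate only codes of simple skeletons. We claim that for every simple skeleton K and every N ∈ ℕ,

code(K) ∈ L(G_N) if and only if K has depth at most N.  (1)

Suppose K has depth at most N. Mark each link X ≐ □(Y) by d(Y) − d(X), which is 0 or 1. Along a path that realizes the depth of a variable, building leaves d unchanged and extraction increases it by one. So the marking is tight. The values X = a^{N−d(X)}(o) solve its equations.

Conversely, suppose code(K) ∈ L(G_N). By Lemma 6, some tight marking of K itself has a solution. Follow a path witnessing tightness. The value starts at a^N(o), is unchanged by each building step, and loses one *a* at each extraction. So the path has at most N extractions, and K has depth at most N. This proves (1).

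We have also seen that every simple skeleton has a tight marking. In G_∞, its equations are solved by giving the value *o* to all variables. Hence L(G_∞) is the set of codes of all simple skeletons. By (1), it is the union of the increasing chain L(G_N). By Lemmas 5 and 6, this chain has infinitely many distinct members. ∎

### 1.3.4 The Exact Frontier

**Theorem 1** *For every scheme 𝒮, the following statements about its classes of determinate grammars are equivalent:*

1. *𝒮 is bounded;*
2. *𝓛(𝒮, Σ, k, m) has finite elasticity for all Σ, k and m;*
3. *𝓛(𝒮, Σ, k, m) is learnable from strings for all Σ, k and m;*
4. *no class 𝓛(𝒮, Σ, 1, m) has a limit point.*

*Given 𝒮, it is decidable whether they hold.*

*Proof.* Proposition 2 gives 1 ⇒ 2. The facts of subsection 1.2.1 give 2 ⇒ 3 ⇒ 4. Proposition 3 gives 4 ⇒ 1.

By Lemma 5, it remains to decide whether simple skeletons have bounded depth. Consider the sentence:

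> If the tree is a simple skeleton, then for every active variable Y there is a set Z of nodes with |Z| ≤ N, and a path from a source to Y which extracts only along links of nodes in Z.

It has the form required in (C). Let f(K) be the least N that satisfies it, and let e be the largest number of links in a shape.

On a simple skeleton, f(K) is at most the depth of K. Conversely, a path can be shortened so that it uses each link at most once, so the depth is at most e·f(K). On all other trees f is 0. Thus 𝒮 is bounded if and only if f is bounded, and (C) applies. ∎

The learnable side extends well beyond context-free languages.

**Proposition 4** *Every multiple context-free language without the empty word is generated by a 2-valued grammar of some scheme whose skeletons are all determinate and of depth 0.*

*Proof.* We use the normal form of Seki et al. (1991), with unary rules eliminated. Each preterminal has a single rule, which produces one letter. Every other rule has at least two daughters and forms nonempty concatenations of their components, using each component exactly once. The start symbol is never a daughter. Words of length one are set aside, and receive the lexical type s.

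We use the familiar threading technique of difference lists. A nonterminal of dimension p becomes a sort with slots inᵢ and outᵢ, for 0 ≤ i ≤ p. Each rule becomes a shape that chains these pairs by sharing variables. Thread 0 runs through the threads 0 of the daughters, from left to right. Thread i ≥ 1 runs through the components that form the i-th concatenation, in their order.

A preterminal daughter producing b is replaced by a premise of a lexical sort without slots. Its four variables stay in the shape, with links out₀ ≐ □(in₀) and out₁ ≐ □(in₁). Each word a has the lexical label a. When the premise has this label, the links become out₀ = a(in₀) and out₁ = b(in₁).

In the rules for the start symbol, the conclusion is replaced by s, which has no slots. We identify in₀ with in₁ and give it a constant value by a nullary link. We also identify out₀ with out₁.

A structure with at least two leaves is now a derivation tree of some string w′, with an arbitrary string w of the same length at its leaves. The two threads spell w and w′, so the structure is solvable exactly when w = w′.

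The links form two chains of building steps from a common source. Every active variable thus has depth 0, and this remains true when entries are deleted. ∎

### 1.3.5 Unknown Arguments Consuming Rules

The scheme of the AB rules is unbounded. It has the reduct σ(Z) σ(B) → σ(A) with Z ≐ □(A), which can extract repeatedly from a lexical type and then discard the result as its second premise. A little more prior knowledge restores learnability.

As in Moreau (2007), let each operator of positive arity have a fixed *head position*, the others being *argument positions*. Write pr(t) for the immediate subterm of t in head position.

**Definition 5 (Fully consuming rule)** A universal rule with at least two premises is *fully consuming* if its conclusion is a variable X and one premise A, the *functor*, satisfies the following:

- X = prᵃ(A) for some a ≥ 1;
- the arguments of A, pr(A), …, prᵃ⁻¹(A) are variables other than X;
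- the set of these variables is the set of the other premises.

Both AB rules are fully consuming. No bound is placed on a, on the number of premises, or on repetitions of variables.

**Theorem 2** *For all Σ, k and m, the languages of the k-valued grammars over Σ with at most m rules, all fully consuming, have finite elasticity and are learnable from strings. The rules may vary with the grammar.*

*Proof.* Suppose wᵢ and Gₙ witness infinite elasticity, and fix a non-principal ultrafilter on the indices. Number the rules of each Gₙ, and the types of each word. Consider trees whose internal nodes carry a rule number and a functor position, and whose leaves carry numbered lexical entries. Each string is the yield of finitely many such trees.

Let 𝒯 be the nonempty set of those which are parse trees of Gₙ for almost all n. Each of their nodes has a type in the ultrapower of the set of terms.

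It suffices to show that only finitely many types occur in 𝒯. Indeed, only finitely many rule applications then occur. After choosing representatives, all these applications, the lexical assignments and the root type are correct in Gₙ for almost all n. Some L(Gₙ) then contains every wᵢ, a contradiction.

A *projection* is a maximal path that climbs from a leaf through functor premises. If its leaf has type t and its top has type b, then b = prʰ(t) for a unique h ∈ ℕ̂. Its *segment* is {prⁱ(t) | i ∈ ℕ̂, i ≤ h}, and the *proper part* of the segment omits b. Since the rules are fully consuming, the arguments of the members of the proper part are exactly the top types of the projections attached to this one.

*There are finitely many top types.* The argument adapts Kanazawa's count of head types. Let 𝒯′ ⊆ 𝒯 be finite and use every lexical entry used in 𝒯. Say that two entries are *joined* if they have intersecting segments in 𝒯′.

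Suppose some T ∈ 𝒯 has a top type which is not a top type in 𝒯′. Choose such a projection closest to the root. It is not the root projection, whose top is s. So it is attached to a projection with some entry e, whose top b is also the top of a projection in 𝒯′, with some entry e′.

The new top type is an argument of some u in the proper part of the segment from e to b. This u lies in the proper part of no segment of 𝒯′. Hence all segments of e in 𝒯′ stop at u or before.

If one of them met a segment of e′, then iterating pr from the type of e′ would reach u, and later b. So u would lie in the proper part of the segment from e′ to b, which belongs to 𝒯′. This is impossible.

Thus e and e′ are not joined in 𝒯′. They are joined, through b, in 𝒯′ ∪ {T}. There are finitely many pairs of entries, so after finitely many enlargements 𝒯′ contains all top types.

*There are finitely many types.* Let rule number i remove aᵢ > 0 operators, with aᵢ ∈ ℕ̂. A projection from t to b which uses this rule νᵢ times satisfies ∑ νᵢaᵢ = h. Distinct solutions ν are incomparable, so by (D) there are finitely many. Hence only finitely many sequences of rules lead from t to b, and they pass through finitely many types.

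This proves finite elasticity. The class is an indexed family of recursive languages, so it is learnable. ∎

The requirement that no argument be skipped matters even for structure languages with known rules.

**Example 3** Take the rules app: A/?B B → A and skip: A/?B → A, from Example 1 of Moreau (2007). For n ≥ 1, let cₙ and cₙ₊₁ be primitive, and put cᵢ = cᵢ₊₁/?cᵢ₊₂ for 0 ≤ i < n. Let Gₙ assign s/?c₁ to x and c₀ to z.

The tree Dᵢ = skipⁱ(z) has type cᵢ if i ≤ n, and no type otherwise. For j ≥ 1, put Eⱼ,ⱼ = Dⱼ and Eᵢ,ⱼ = app(Dᵢ₋₁, Eᵢ₊₁,ⱼ) for 1 ≤ i < j. If j ≤ n, then Eᵢ,ⱼ has type cᵢ.

Thus app(x, E₁,ⱼ) is a correct structure for Gₙ exactly when j ≤ n, and the rigid structure languages have infinite elasticity. These rules are strictly arguments consuming in Moreau's sense, so Theorem 1 of Moreau (2007), as printed, needs a further hypothesis. None of our proofs uses it.

## 1.4 Discussion

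Knowledge of the universal rules is not needed for identification in the limit from strings. For determinate grammars of a given scheme, bounds on the number of rules and on lexical ambiguity suffice exactly when pattern matching is boundedly nested. Terms may be built, copied and compared throughout a derivation. The obstacle is the possibility of inspecting a hidden term to any depth without having to account for all of it.

At the level of schemes, finite elasticity is necessary as well as sufficient. If it fails for one class of a scheme, then some rigid class of that scheme defeats every learner. The results also support Moreau's view that AB grammars owe their learnability to special features, since their shapes alone do not ensure it. But finite elasticity itself is far from confined to grammars like them.

These conclusions have limits. The negative half of Theorem 1 uses the freedom to choose labels and to omit variables, and does not settle the status of any single set of rules. The positive half does not cover non-determinate grammars, which unrestricted type raising can produce. It also gives no bound on running time or on the number of examples. Whether the same criterion governs non-determinate grammars, and which bounded schemes can be learned efficiently, remain to be determined.
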